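# Tight Bounds for Constant-Step Clapping on Smooth Pipelines: The Fully Compressed Rate Is $T^{-2/5}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clapping (Kong et al., 2025) trains a pipeline of $E$ workers over compressed links by holding each sample for several error-feedback steps. Its fully compressed variant, Clapping-FC, has a stated bound of order $T^{-1/3}$ on the average squared gradient norm. We determine its worst-case rate when every stage is smooth and the step size and momentum are tuned constants in $(0,1]$. Let $\omega_F,\omega_B\in[1/2,1)$ be the forward and backward contraction factors, and put $\lambda_F=1/(1-\omega_F)$ and $\lambda_B=1/(1-\omega_B)$. For fixed $E\ge3$, noise level $0<\sigma\le1$ and $T\ge\Gamma/\sigma^5$, the rate is
$$\Theta\big(\min\{1,\ (\sigma^2\Gamma/T)^{2/5}+\Lambda/T\}\big),\qquad \Gamma=\lambda_F(1+\ln\lambda_F)\lambda_B^{E-1},\quad \Lambda=(\lambda_F\lambda_B)^{E-1}.$$
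For $E=2$ the logarithm disappears. The lower bound holds on one instance for every data-independent refresh schedule, and Top-1 compression between two workers already forces the exponent $2/5$. The original analysis does not assume a smooth first stage, and we show that this condition cannot be omitted. For every $T$, some instance meets the original assumptions with absolute constants, yet no tuning of Clapping-FC with constant step size and momentum brings the squared gradient norm below $1/2$ within $T$ iterations.

## 1 Introduction

Pipeline parallelism places consecutive pieces of a model on different workers, which exchange activations and their gradients in every iteration. On slow links these messages have to be compressed. Error feedback removes the distortion when nearly the same vector is sent repeatedly, but an activation jumps whenever the sample changes. AQ-SGD [2] therefore keeps one cache per training sample.

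Clapping [1] keeps one cache per link and draws a new sample only with probability $p$. The variant Clapping-FU skips compression on such refresh iterations. Clapping-FC compresses every message and has a slower stated rate. This paper determines how far these guarantees can be improved.

**Problem statement.** Worker $e$ holds a map $a_e$ and a block $w_e$ of the parameter $w$. The workers solve
$$\min_w\ \ell(w):=\mathbb E_{x\sim\mathcal D}L(x;w),\qquad y_0=x,\quad y_e=a_e(y_{e-1},w_e),\quad L(x;w)=y_E .$$
As in [1], performance is measured by $R_T:=\frac1T\sum_{t=1}^T\mathbb E\|\nabla\ell(w^t)\|^2$. With $\lambda_F,\lambda_B$ as in the abstract, define
$$\Lambda=(\lambda_F\lambda_B)^{E-1},\qquad \Gamma=\Gamma_F\lambda_B^{E-1},\qquad \Gamma_F=\begin{cases}\lambda_F,&E=2,\\ \lambda_F(1+\ln\lambda_F),&E\ge3.\end{cases}$$

**Fundamental challenges.** Each refresh starts a burst of biased error that passes through $2E-2$ caches. This error moves the weights, which disturbs the caches again. Between refreshes, the weights also become dependent on the sample whose gradient is being evaluated. A sharp analysis has to track all three effects.

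### 1.1 Limitations in existing works

**(L1) No matching bounds.** The leading term stated for Clapping-FC is $(\sigma\Lambda)^{4/3}T^{-1/3}$ [1, Theorem 1]. We know of no better upper bound for this method, and of no matching lower bound.

**(L2) Unclear role of depth.** That term charges every forward and backward link alike. It is not known which of these factors are necessary.

**(L3) Dependence on the held sample.** The proof of [1, Lemma 3] applies the unbiasedness and variance assumptions at iterates that were computed from the same sample. The assumptions give these properties only at points independent of the sample.

### 1.2 Contributions

**(C1)** For smooth stages and $T\ge\Gamma/\sigma^5$, we improve the leading term of Clapping-FC to $(\sigma^2\Gamma/T)^{2/5}$ without changing the algorithm. For $\omega_F,\omega_B\ge1/2$ we prove a matching lower bound. It covers all constant step sizes and momentum coefficients in $(0,1]$ and all data-independent refresh schedules. This addresses **(L1)**.

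**(C2)** In the same setting, the bounds match in $\omega_F$ and $\omega_B$ for each fixed depth and worst-case contractive compressors. The backward links contribute $\lambda_B^{E-1}$ to $\Gamma$, while all forward links together contribute at most $\lambda_F(1+\ln\lambda_F)$. The full product $\Lambda$ is necessary, but only in the $1/T$ term. This addresses **(L2)**.

**(C3)** We show that the assumptions of [1] imply no uniform rate for Clapping-FC, or for Clapping-FU with fixed $p<1$. After adding smoothness of the first stage, we control the dependence in **(L3)**. This also gives the tight rate $\sigma/\sqrt{pT}$ for constant-step Clapping-FU at large $T$.

**Table 1.** Worst-case $R_T$ with tuned constant step size and momentum. The theorems give the parameter ranges. Hidden constants may depend on $E$.

| Algorithm | Assumptions | Rate | Source |
|---|---|---|---|
| Clapping-FC | 1–4 | $O((\sigma\Lambda)^{4/3}T^{-1/3})$, stated leading term | [1] |
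| Clapping-FC | 1–4 | $\Omega(1)$ | Theorem 4 |
| Clapping-FC | 1–5 | $\Theta(\min\{1,(\sigma^2\Gamma/T)^{2/5}+\Lambda/T\})$ | Theorems 1, 2 |
| Clapping-FU | 1–5 | $\Theta(\sigma/\sqrt{pT})$ | Theorem 3 |

**Notations.** Superscripts on variables index iterations. The Jacobians of $a_e$ in its two arguments are $\nabla_1a_e$ and $\nabla_2a_e$. We write $y[i]$ for a coordinate of $y$ and $\mathbf e_i$ for a standard basis vector. The symbols $\lesssim,\gtrsim$ and the positive constants $c,C$ depend only on $E$ and on the bound $K$ of Section 4.1.

## 2 Prior Arts

We recall the algorithm and the closest analyses. Appendix A credits further work.

### 2.1 Clapping

A *refresh schedule* is a possibly random sequence $\theta^t\in\{0,1\}$ with $\theta^1=1$, independent of the sample draws and of the compressors. If $\theta^t=1$, a fresh $x^t\sim\mathcal D$ is drawn. Otherwise $x^t=x^{t-1}$. *Lazy sampling with rate $p$* uses independent Bernoulli$(p)$ values for $t\ge2$. Our proofs also allow the convention $\theta^2=1$ used in the analysis of [1].

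A link with input $z^t$ delivers the EF21 cache [4]
$$\tilde z^t=\tilde z^{t-1}+\mathcal C(z^t-\tilde z^{t-1}),\qquad \tilde z^0=0. \tag{1}$$
With $\tilde y_0^t=x^t$, $\tilde v_E^t=1$ and $u^0=0$, an iteration of Clapping-FC has three parts.

- **Forward:** for $e=1,\dots,E-1$, send $y_e^t=a_e(\tilde y_{e-1}^t,w_e^t)$ through a link.
- **Backward:** for $e=E,\dots,2$, send $v_{e-1}^t=\nabla_1a_e(\tilde y_{e-1}^t,w_e^t)^{\mathsf T}\tilde v_e^t$ through a link.
- **Update:** stack the blocks $\nabla_2a_e(\tilde y_{e-1}^t,w_e^t)^{\mathsf T}\tilde v_e^t$ into $g^t$, and set
$$u^t=(1-m)u^{t-1}+mg^t,\qquad w^{t+1}=w^t-\gamma u^t. \tag{2}$$

Clapping-FU replaces (1) by $\tilde z^t=z^t$ whenever $\theta^t=1$.

### 2.2 Existing analyses

The analysis of [1] sums squared compression errors over time, which gives a term of order $p$. Kong, Zhang and Yuan [3] study general forward and backward perturbations, including intermittent ones. They also give a Top-1 example on which compressed SGD fails. AQ-SGD [2] and EF-VFL [6] have convergence guarantees with per-sample caches. None of these works gives a lower bound for tuned lazy sampling.

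## 3 Hard Instances

Let $h$ be the Huber function, with $h(0)=0$ and $h'(r)=\max\{-1,\min\{1,r\}\}$. Fix a smooth, compactly supported $\phi$ with $\phi(r)=r$ on $[-2,2]$. In each instance one worker holds all parameters, which we denote by $s$. In Instances I and II, $x$ is uniform on $\{-1,1\}$.

**Instance I: a resonant pipeline.** Worker 1 holds $s\in\mathbb R^5$, initially $(0,0,1,0,0)$. Set
$$f(x,s)=h(s_1)+h(s_2)+h(s_3)+h(\min\{s_5-2,0\})+\sigma\phi(x)\sin s_2,$$
$$a_1(x,s)=(0,s_4,s_5,s_1,x,f(x,s)),\qquad a_E(y)=h(y[1])+y[6],$$
and $a_e(y)=(y[1],0,0,0,0,y[6])$ for $1<e<E$. Then $L=f$, and $\ell$ is convex. The compressor is
$$\mathcal C(\xi)=\xi+\frac{\omega\|\xi\|}{\sqrt3}\big(\operatorname{sgn}(\xi[1])\,\mathbf e_1-\mathbf e_2-\mathbf e_i\big),\qquad \operatorname{sgn}(0)=1, \tag{3}$$
with $(\omega,i)=(\omega_F,3)$ on forward links and $(\omega_B,4)$ on backward links.

The first coordinate of each cache alternates in sign, and the next link amplifies this oscillation. The final link turns it into a bias on $s_1$ and $s_4$. The resulting motion of $s_4$ excites the first link again.

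**Instance II: Top-1 between two workers.** Fix a smooth, compactly supported $\chi$ on $\mathbb R^3$ that equals $1$ at $\pm(1,1,1)$ and $0$ at the other points of $\{-1,0,1\}^3$. Worker 2 holds $s\in\mathbb R^3$, initially $(0,0,1)$. Set $a_1(x)=(x,x,x)$ and
$$a_2(y,s)=h(s_1)+h(s_2)+h(s_3)+\sigma\phi(y[1])\sin s_2-(1-\chi(y))\sin s_1 .$$
The compressor is Top-1, with ties broken toward the lowest index.

**Instance III: a first stage that recognizes used samples.** Given $T$, let $N=2T$ and $\delta=1/(4T^2)$. The sample is uniform on $\{\mathbf e_1,\dots,\mathbf e_N\}$. Worker 1 holds $s=(s_0,\dots,s_N)$, initially zero.

Fix a smooth $\pi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix a smooth $D:[0,1]\to[1/4,1]$ with $D(r)=1-r$ on $[0,1/2]$. Put $\pi_j=\pi(s_j/\delta)$, $\bar\pi=\frac1N\sum_{j=1}^N\pi_j$, and
$$f_j(s)=\sin s_0+\frac{\bar\pi-\pi_j}{D(\bar\pi)}\,\delta\sin(s_0/\delta).$$
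The two stages are
$$a_1(x,s)=\Big(x,\ x,\ \sum_{j=1}^N\big(1-\pi(4\|x-\mathbf e_j\|^2)\big)\,(-\tanh s_j,\ f_j(s))\Big),$$
$$a_2(y',y'',\alpha,\beta)=\alpha+\big(1-\pi(\|y'-y''\|^2)\big)\phi(\beta).$$
The compressor keeps the two scalars and whichever of the two vector blocks has larger norm. In a tie it keeps the first block.

## 4 Theoretical Analysis

### 4.1 Assumptions

Fix a number $K$ that is at least a sufficiently large absolute constant. Assumptions 1–4 are those of [1], with the regularity constants and initial quantities bounded by $K$.

**Assumption 1.** The gradient $\nabla\ell$ is $K$-Lipschitz. Every stage satisfies $\|\nabla a_e\|\le K$. For $e\ge2$, $\nabla a_e$ is $K$-Lipschitz.

**Assumption 2.** For each fixed $w$, $\nabla L(x;w)$ has mean $\nabla\ell(w)$ and variance at most $\sigma^2$.

**Assumption 3.** Compressor calls use independent randomness and satisfy $\mathbb E\|\mathcal C(\xi)-\xi\|^2\le\omega^2\|\xi\|^2$. Here $\omega=\omega_F\in[0,1)$ on forward links and $\omega=\omega_B\in[0,1)$ on backward links.

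**Assumption 4.** Independent samples satisfy $\mathbb E\|x-x'\|^2\le K^2$. Also $\ell(w^1)-\inf\ell\le K$, and the uncompressed activations at $w^1$ satisfy $\mathbb E\|y_e\|^2\le K^2$ for $1\le e<E$.

Assumption 1 exempts the first stage from smoothness. This looks harmless because its input is never compressed, but Theorem 4 shows otherwise. We therefore add one condition.

**Assumption 5.** For each $x$, $\nabla_2a_1(x,\cdot)$ is $K$-Lipschitz.

### 4.2 Matching bounds

**Theorem 1 (Upper bound).** Suppose Assumptions 1–5 hold, $0<\sigma\le1$ and $T\ge\Gamma/\sigma^5$. Let $\varepsilon=(\sigma^2\Gamma/T)^{1/5}$, and choose
$$p=\varepsilon/\Gamma,\qquad m=1/(\varepsilon^2T),\qquad \gamma=c\min\{m,1/\Lambda\}$$
with $c$ sufficiently small. Then Clapping-FC satisfies
$$R_T\lesssim\min\Big\{1,\ \Big(\frac{\sigma^2\Gamma}{T}\Big)^{2/5}+\frac\Lambda T\Big\}.$$

**Theorem 2 (Lower bound).** Let $0<\sigma\le1$. Instances I and II satisfy Assumptions 1–5. For all $\gamma,m\in(0,1]$ and every refresh schedule, Clapping-FC obeys the following bounds.

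(a) On Instance I with $E\ge2$ and $\omega_F,\omega_B\in[1/2,1)$, for all $T\ge\Gamma/\sigma^5$,
$$R_T\gtrsim\min\Big\{1,\ \Big(\frac{\sigma^2\Gamma}{T}\Big)^{2/5}+\frac\Lambda T\Big\}.$$

(b) On Instance II, $R_T\gtrsim(\sigma^2/T)^{2/5}$ for all $T\ge\sigma^{-5}$.

**Theorem 3 (Clapping-FU).** Let $p,\sigma\in(0,1]$ and $T\ge25\Lambda^2/(p\sigma^4)$. Under Assumptions 1–5, Clapping-FU with rate $p$, $m=\sigma^{-1}\sqrt{p/T}$ and $\gamma=cm$ satisfies $R_T\lesssim\sigma/\sqrt{pT}$. On Instance I with identity compressors, all $\gamma,m\in(0,1]$ give $R_T\gtrsim\sigma/\sqrt{pT}$.

**Origin of the exponent.** One refresh creates gradient errors of total size $O(\Gamma)$. Momentum averages them into a bias of order $\Gamma p$, which costs $\Gamma^2p^2$. Sampling noise costs $\sigma/\sqrt{pT}$. The balance is at $p$ of order $T^{-1/5}$, whereas [1] uses $T^{-1/3}$. Time-varying refresh rates are left open in [1, Appendix F]. By Theorem 2, no data-independent choice improves the order.

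**Forward versus backward compression.** Forward errors reach the gradient through Jacobians, which are bounded. Once such an error is large, further amplification only lengthens the time it takes to decay. This produces the logarithm in $\Gamma_F$. Backward errors enter linearly and do not saturate. Neither do the small forward errors caused by slow weight motion, which is why $\Lambda$ remains in the second term.

**Compressed steps in Clapping-FU.** About $pT$ of its iterations are uncompressed. By Theorem 3, its worst-case rate has the same order as that of momentum SGD run for only this many iterations.

### 4.3 Failure without a smooth first stage

**Theorem 4.** Let $T\ge1$. The following two-worker instances satisfy Assumptions 1–4 with absolute constants $K,\sigma,\omega_F,\omega_B$.

(a) On Instance III, Clapping-FC has $\|\nabla\ell(w^t)\|^2\ge1/2$ for all $t\le T$. This holds for all $\gamma>0$, all $m\in(0,1]$ and every sequence of samples.

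(b) For each $p\in(0,1)$ there is $c_p>0$, depending only on $p$, with the following property. For all $\gamma>0$ and $m\in(0,1]$, there is an instance with identity compressors on which Clapping-FU with rate $p$ has $R_T\ge c_p$.

Thus [1, Theorem 1] cannot hold with a constant that depends only on the quantities in Assumptions 1–4, which is the form its proof asserts. Instance III depends on $T$, so part (a) concerns uniform guarantees.

## 5 Conclusions

On smooth pipelines, with constant step size and momentum and data-independent refreshes, the worst-case rate of Clapping-FC improves to $T^{-2/5}$ and no further. For fixed depth and contraction factors of at least $1/2$, the dependence on both factors is also sharp.

These lower bounds concern Clapping and the criterion $R_T$. They do not cover varying step sizes, or methods that freeze the weights while the caches converge, as in multi-step compression [7]. The compressor (3) is a worst-case member of the contractive class, and particular sparsifiers may have a milder dependence on depth.

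# Appendix

## A More related works

**Compression and lower bounds.** Lower bounds [7] and tight error-feedback analyses [8] are known for gradient compression in data-parallel training. Our lower bounds are algorithm-specific, like those of [9] for SGD. The quadratic cost of a gradient bias is standard [10], and our descent argument follows [1, 5]. The amplification in Instance I is a form of the string instability studied in control theory [11].

**Sample reuse.** Lazy sampling is a form of data echoing, analyzed for convex losses through stability in [12]. Lemma 3 uses the same idea of comparing with an iterate that has not seen the sample. Iterates that record past samples appear in nonsmooth lower bounds such as [13]. Yoon and Loizou [14] show that same-sample extragradient can fail without samplewise Lipschitz continuity. Theorem 4 is an analogous failure for Clapping.

## B Proof of the upper bounds

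### B.1 Notations and proof roadmap

Sequences vanish for $t\le0$ unless stated otherwise. A *kernel* is a nonnegative sequence $k(j)$, $j\ge0$, and $(k*z)^t=\sum_jk(j)z^{t-j}$. Minima and inequalities between sequences are taken entrywise. Define
$$\kappa_F(j)=\omega_F^j,\qquad \kappa_B(j)=\omega_B^j,\qquad \mu(j)=m(1-m)^j,$$
$$k_F=\kappa_F^{*(E-1)},\quad k_B=\kappa_B^{*(E-1)},\quad \bar k_F=\min\{1,k_F\},\quad k=k_B*k_F,\quad \bar k=k_B*\bar k_F.$$
Then $u=\mu*g$. We use the norms
$$|Z|_\theta^2=\mathbb E[\|Z\|^2\mid\theta],\qquad \|z\|_T^2=\frac1T\sum_{t=1}^T\mathbb E\|z^t\|^2,$$
where the first conditions on the whole schedule. Convolution with a deterministic kernel multiplies $\|\cdot\|_T$ by at most the sum of the kernel.

Write $g^t=\nabla\ell(w^t)+n^t+\zeta^t$, where $n^t=\nabla L(x^t;w^t)-\nabla\ell(w^t)$ is the sampling error and $\zeta^t$ is the compression error. Let $d^t=\gamma|u^{t-1}|_\theta$.

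**Step 1.** Lemmas 1 and 2 bound $\zeta$ by convolutions, without squaring it.

**Step 2.** Lemma 3 bounds $\mu*n$, accounting for the dependence on the held sample.

**Step 3.** Lemma 4 inserts both bounds into the descent inequality.

### B.2 Compression error

**Lemma 1.** We have $\|k\|_1=\Lambda$ and $\|\bar k\|_1\lesssim\Gamma$. If $\omega_F,\omega_B\ge1/2$, then $\sum_{j<\tau}\bar k(j)\gtrsim\min\{\tau,\Gamma\}$ for every integer $\tau\ge1$.

*Proof.* Sums of kernels multiply under convolution, which gives the first claim. Next,
$$k_F(j)=\binom{j+E-2}{E-2}\omega_F^j\lesssim\lambda_F^{E-2}\exp\Big(-\frac j{2\lambda_F}\Big).$$
Use $\bar k_F(j)\le1$ for $j\le2(E-2)\lambda_F\ln\lambda_F$, and this estimate for larger $j$. This gives $\|\bar k_F\|_1\lesssim\Gamma_F$ and hence the second claim.

For $\omega\ge1/2$ we have $\omega^j\ge\exp(-2j(1-\omega))$. Thus $\bar k_F(j)\ge\exp(-2)$ for $j\le\lambda_F$. If $\lambda_F<j\le\Gamma_F/2$, then $E\ge3$ and $k_F(j)\ge(j+1)\omega_F^j\ge\exp(-1)$. Now restrict each of the $E$ factors of $\bar k$ to indices below $M=\lceil\tau/E\rceil$:
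$$\sum_{j<\tau}\bar k(j)\gtrsim\min\{M,\lambda_B\}^{E-1}\min\{M,\Gamma_F\}\ge\min\{M,\Gamma\}.\qquad\square$$

**Lemma 2.** Under Assumptions 1, 3 and 4, Clapping-FC satisfies
$$|\zeta^t|_\theta\lesssim(\bar k*\theta)^t+(k*d)^t.$$
For Clapping-FU the first term can be omitted.

*Proof.* Hats denote uncompressed values at $(x^t,w^t)$. By Assumption 1, the activations $\hat y_e$ and adjoints $\hat v_e$ are Lipschitz in $(x,w)$, and the adjoints are bounded. With Assumption 4, the uncompressed value on any link therefore satisfies $|\hat z^t-\hat z^{t-1}|_\theta\le C(\theta^t+d^t)$. This includes $t=1$.

Let $P^t=|z^t-\hat z^t|_\theta$ and $\tilde P^t=|\tilde z^t-\hat z^t|_\theta$. Assumption 3 gives
$$\tilde P^t\le P^t+\omega|z^t-\tilde z^{t-1}|_\theta\le\omega\tilde P^{t-1}+2P^t+C(\theta^t+d^t).$$
Hence, with $\kappa$ the geometric kernel of the link,
$$\tilde P\lesssim\kappa*(P+\theta+d). \tag{4}$$

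On the first forward link $P=0$. On each later forward link, $P$ is at most $K$ times the preceding $\tilde P$. Since $\kappa_F(0)=1$, induction gives $|\tilde y_e-\hat y_e|_\theta\lesssim k_F*(\theta+d)$.

For $e\ge2$ the Jacobian $\nabla a_e$ is both bounded and Lipschitz. As $\theta^t\in\{0,1\}$, we obtain
$$|\nabla a_e(\tilde y_{e-1},w_e)-\nabla a_e(\hat y_{e-1},w_e)|_\theta\lesssim\min\{1,k_F*(\theta+d)\}\le J,$$
where $J=\bar k_F*\theta+k_F*d\ge\theta+d$. For $e=1$ this difference is zero.

Split each product error as $\tilde A^{\mathsf T}\tilde v-\hat A^{\mathsf T}\hat v=\tilde A^{\mathsf T}(\tilde v-\hat v)+(\tilde A-\hat A)^{\mathsf T}\hat v$. This bounds both $v_{e-1}-\hat v_{e-1}$ and block $e$ of $\zeta$ by $C(|\tilde v_e-\hat v_e|_\theta+J)$ in the norm $|\cdot|_\theta$. Applying (4) to the $E-1$ backward links gives $|\zeta|_\theta\lesssim k_B*J$, as claimed.

In Clapping-FU, $\tilde P^t=0$ whenever $\theta^t=1$. So $\theta$ drops out of (4) and of all later steps. $\square$

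### B.3 Sampling error

**Lemma 3.** Suppose Assumptions 1–5 hold and the schedule is lazy sampling with rate $p$. Let $m\le p$ and $\gamma\le c/\Lambda$. For Clapping-FC, also let $p\le1/\Gamma$. Then
$$\|\mu*n\|_T^2\lesssim\frac{\sigma^2m}{p}+\frac{\gamma^2m^2}{p^4}.$$

*Proof.* Let $\psi=\psi(t)$ be the last refresh time up to $t$, and let $\tau=t-\psi$. Unrolling (2) gives
$$w^t=w^1-\gamma\sum_{r<t}\big(1-(1-m)^{t-r}\big)g^r. \tag{5}$$
Define $\bar w^t$ by keeping only the terms $r<\psi$ in this sum, and let $\bar n^t=\nabla L(x^t;\bar w^t)-\nabla\ell(\bar w^t)$.

Given $\theta$ and the history before $\psi$, the point $\bar w^t$ is fixed and $x^t\sim\mathcal D$. Thus $|\bar n^t|_\theta\le\sigma$, and $\mathbb E[\langle\bar n^r,\bar n^t\rangle\mid\theta]=0$ for $r<\psi(t)$. For $r\le t$ we have $\Pr(r\ge\psi(t))\le(1-p)^{t-r}$. Therefore
$$\mathbb E\|(\mu*\bar n)^t\|^2\le\sigma^2\sum_{i,j}\mu(i)\mu(j)(1-p)^{|i-j|}\le\frac{2\sigma^2m}{p}.$$

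By Assumptions 1 and 5, $\nabla L(x;\cdot)$ is bounded and Lipschitz. With $G^r=|g^r|_\theta$, equation (5) gives
$$|n^t-\bar n^t|_\theta\lesssim|w^t-\bar w^t|_\theta\le\gamma m\tau\sum_{r=\psi}^{t-1}G^r. \tag{6}$$
Lemma 2 and $d^t\le\gamma(\mu*G)^{t-1}$ imply $G\le C+C\bar k*\theta+k'*G$, where $k'(0)=0$ and $\|k'\|_1\le C\gamma\Lambda\le1/2$. Iterating yields $G\le2C+k''*\theta$ for a deterministic kernel with $\|k''\|_1\lesssim\Gamma$. For Clapping-FU, $k''=0$.

Condition now on $\psi$ alone. We can write $\sum_{r=\psi}^{t-1}(k''*\theta)^r=\sum_{r\le\psi}\beta_r\theta^r$, where $0\le\beta_r\lesssim\Gamma$ and $\sum_r\beta_r\lesssim\tau\Gamma$. The indices $1,2,\psi$ contribute $O(\Gamma)$. The other $\theta^r$ remain independent Bernoulli$(p)$ variables. So the second moment of this sum is at most $C\Gamma^2(1+p\tau)^2\le C(1/p+\tau)^2$.

Since $\Pr(\tau\ge j)\le(1-p)^j$, inequality (6) gives
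$$\mathbb E\|n^t-\bar n^t\|^2\lesssim\gamma^2m^2\,\mathbb E[\tau^2(\tau+1/p)^2]\lesssim\gamma^2m^2/p^4.$$
Combine the two estimates using $\|\mu\|_1=1$. $\square$

### B.4 Master convergence bound

**Lemma 4.** Under the conditions of Lemma 3 and $\gamma\le cm$,
$$R_T\lesssim\frac1{\gamma T}+\frac{\sigma^2m}{p}+\frac{m^4}{p^4}+\Gamma^2p^2.$$
For Clapping-FU the last term can be omitted.

*Proof.* Write $\nabla^t=\nabla\ell(w^t)$. For $\gamma\le1/(2K)$, smoothness gives
$$\ell(w^{t+1})\le\ell(w^t)-\frac\gamma2\|\nabla^t\|^2-\frac\gamma4\|u^t\|^2+\frac\gamma2\|u^t-\nabla^t\|^2.$$
Summing over $t$,
$$R_T+\tfrac12\|u\|_T^2\le\frac{2K}{\gamma T}+\|\Delta+\mu*n+\mu*\zeta\|_T^2,\qquad \Delta=\mu*\nabla-\nabla. \tag{7}$$
The lag satisfies $\Delta^t=(1-m)(\Delta^{t-1}+\nabla^{t-1}-\nabla^t)$. Here $\|\nabla^1\|\lesssim1$, and $\|\nabla^t-\nabla^{t-1}\|\le K\gamma\|u^{t-1}\|$ for $t\ge2$. Hence
$$\|\Delta\|_T^2\lesssim\frac1{mT}+\frac{\gamma^2}{m^2}\|u\|_T^2.$$

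We have $\sum_j\mu(j)^2\le m$. Treating $\theta^1,\theta^2$ separately and using the mean and variance of the other entries, we get $\|\mu*\theta\|_T^2\lesssim m/T+p^2+pm$. Convolutions commute, so Lemma 2 and $m\le p\le1/\Gamma$ give
$$\|\mu*\zeta\|_T^2\lesssim\Gamma^2\|\mu*\theta\|_T^2+\gamma^2\Lambda^2\|u\|_T^2\lesssim\frac1{mT}+\Gamma^2p^2+\gamma^2\Lambda^2\|u\|_T^2.$$
For Clapping-FU only the last term is present. Insert these bounds and Lemma 3 into (7). For small $c$, the left side absorbs all multiples of $\|u\|_T^2$. $\square$

*Proof of Theorem 1.* The condition on $T$ gives $\varepsilon\le\sigma^{7/5}$. Hence $p\le1/\Gamma$, $m/p=\varepsilon^2/\sigma^2\le1$ and $(m/p)^4\le\varepsilon^2$. Lemma 4 yields $R_T\lesssim\varepsilon^2+\Lambda/T$. Assumption 1 also gives $R_T\lesssim1$. $\square$

*Proof of the upper bound in Theorem 3.* The condition on $T$ gives $m\le\min\{p,1/\Lambda\}$ and $(m/p)^4=\sigma^{-4}(pT)^{-2}\le\sigma/\sqrt{pT}$. Both $1/(mT)$ and $\sigma^2m/p$ equal $\sigma/\sqrt{pT}$. Apply Lemma 4. $\square$

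## C Proof of the lower bounds

Throughout this section, $\gamma,m\in(0,1]$ and $\eta=\min\{\gamma,m\}$. From here on, $g_i^t$ is the component of $g^t$ along $s_i$.

### C.1 Two facts about momentum

The first lemma shows that a small $\eta$ is slow even with exact gradients.

**Lemma 5.** Let a scalar $s^t$ follow (2) with $s^1=1$ and $g^t=h'(s^t)$. Then $\sum_{t\le T}h'(s^t)^2\gtrsim\min\{T,1/\eta\}$.

*Proof.* Since $|u^t|\le1$, we have $s^t\ge1/2$ for $t\le1+1/(2\gamma)$. This settles the case $\gamma\le m$.

Let $m<\gamma$, and put $H^t=h(s^t)+\frac{\gamma(1-m)}{2m}(u^{t-1})^2$. From $g^t=u^t+\frac{1-m}m(u^t-u^{t-1})$ we get
$$g^tu^t\ge(u^t)^2+\frac{1-m}{2m}\big((u^t)^2-(u^{t-1})^2\big).$$
Smoothness of $h$ then gives $H^{t+1}-H^t\le-\gamma(1-\gamma/2)(u^t)^2\le0$. So $|s^t|\le1$ for all $t$. Setting $s^0=1$, we have
$$s^{t+1}=(2-m-\gamma m)s^t-(1-m)s^{t-1}.$$
The discriminant $m^2(1+\gamma)^2-4\gamma m$ is negative, so the characteristic roots $\rho,\bar\rho$ satisfy $|\rho|^2=1-m$. Every solution obeys $(\rho^t+\bar\rho^t)s^t=s^{2t}+(1-m)^ts^0$. Thus $2|s^t|+|s^{2t}|\ge1/2$ for $t\le\min\{T,1/m\}/2$. Square, sum over these $t$, and use $s^1=1$ if the range is empty. $\square$

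The second lemma shows that, for larger $\eta$, a persistent gradient error is visible in the true gradient. A *window* $I$ is a union of five consecutive intervals $I_1,\dots,I_5$ of $W\ge2$ iterations each.

**Lemma 6.** For each window there are weights $\alpha_t\in[0,1]$, supported on $I$ and equal to $1$ on $I_3$, with the following property. If $\eta\ge1/W$ and a scalar $s^t$ follows (2) with $g^t\le2$ for all $t$, then
$$\min\Big\{W,\ \Big|\sum_t\alpha_tg^t\Big|\Big\}\lesssim\sum_{t\in I}|h'(s^t)|.$$

*Proof.* Write $I=\{t_0+1,\dots,t_0+5W\}$. Fix a smooth $\Phi:\mathbb R\to[0,1]$ that is supported on $[3/2,7/2]$ and equals $1$ on $[2,3]$. Set $\alpha_t=\Phi((t-t_0)/W)$.

If $|s^t|>1$ throughout $I_1$ or throughout $I_5$, the right side is at least $W$. Otherwise each of these intervals contains a time with $|s^t|\le1$. Since $s^{t+1}\ge s^t-2\gamma$, comparison with those two times gives $|s^t|\le1+8\gamma W$ on $I_2\cup I_3\cup I_4$. Hence $|s^t|\le9\gamma W|h'(s^t)|$ there.

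By (2),
$$-\gamma g^t=\tfrac1m(s^{t+1}-2s^t+s^{t-1})+(s^t-s^{t-1}).$$
Multiply by $\alpha_t$ and sum. The coefficient of $s^t$ becomes
$$\tfrac1m(\alpha_{t+1}-2\alpha_t+\alpha_{t-1})+(\alpha_t-\alpha_{t+1})=O\Big(\frac1{mW^2}+\frac1W\Big)=O(1/W),$$
and it vanishes outside $I_2\cup I_3\cup I_4$. The claim follows. $\square$

### C.2 The trade-off between bias and noise

Call an instance *separated* if $x$ is uniform on $\{-1,1\}$ and three of its parameters have the following properties. They start at $(s_1,s_2,s_3)=(0,0,1)$, and $\partial\ell/\partial s_i=h'(s_i)$ for $i\le3$. For some random $b^t\ge0$,
$$g_1^t,g_2^t\le2,\qquad |g_1^t+b^t|\le3|h'(s_1^t)|,\qquad |g_2^t-\sigma x^t|\le3|h'(s_2^t)|,\qquad g_3^t=h'(s_3^t).$$
On a separated instance, Lemma 5 gives
$$R_T\gtrsim\min\{1,1/(\eta T)\}. \tag{8}$$
Now let $2\le W\le T/5$ and $\eta\ge1/W$, and put $S_I=\sum_{t\in I}\|\nabla\ell(w^t)\|$. Apply Lemma 6 to $s_1$ and $s_2$, noting that $\sigma|\sum_t\alpha_tx^t|\le5W$:
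$$S_I\gtrsim\min\Big\{W,\sum_{t\in I_3}b^t\Big\},\qquad S_I\gtrsim\sigma\Big|\sum_t\alpha_tx^t\Big|. \tag{9}$$
At least $T/(10W)$ disjoint windows fit in $[1,T]$. By Cauchy–Schwarz, with the minimum taken over those windows,
$$R_T\gtrsim\min_I\mathbb E[S_I^2]/W^2. \tag{10}$$

**Lemma 7.** Consider a separated instance and a number $\Gamma_0\ge1$. Suppose that, for every refresh time $r\ge2$ and integer $\tau\ge1$,
$$\Pr\Big(\sum_{j<\tau}b^{r+j}\ge c\min\{\tau,\Gamma_0\}\ \Big|\ \theta\Big)\ge\frac12.$$
Then $R_T\gtrsim(\sigma^2\Gamma_0/T)^{2/5}$ for all $T\ge\Gamma_0/\sigma^5$.

*Proof.* Let $\varepsilon=(\sigma^2\Gamma_0/T)^{1/5}\le\sigma$ and $W=\lfloor\varepsilon^2T/5\rfloor$. If $W<2$ or $\eta<1/W$, then (8) suffices. Otherwise, by (10), it is enough to prove $\mathbb E[S_I^2\mid\theta]\gtrsim\varepsilon^2W^2$ for each window.

The refreshes cut $I_3$ into pieces of lengths $\tau_0\ge0,\tau_1,\tau_2,\dots$, where each piece with $i\ge1$ begins with a refresh. Given $\theta$, the sum $\sum_t\alpha_tx^t$ is a combination of independent signs, and the sign used in piece $i$ has coefficient at least $\tau_i$. Also $\sum_i\min\{\tau_i,\Gamma_0\}\le W$. So (9) and the hypothesis give
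$$\mathbb E[S_I^2\mid\theta]\gtrsim\sigma^2\sum_{i\ge0}\tau_i^2,\qquad \mathbb E[S_I\mid\theta]\gtrsim\sum_{i\ge1}\min\{\tau_i,\Gamma_0\}.$$
One of three cases occurs.

1. If $\tau_0\ge W/3$, then $\sigma^2\sum_i\tau_i^2\ge\varepsilon^2W^2/9$.
2. If pieces longer than $\Gamma_0/\varepsilon$ cover at least $W/3$ iterations, then $\sigma^2\sum_i\tau_i^2\ge\sigma^2\Gamma_0W/(3\varepsilon)=\varepsilon^4TW/3\ge\varepsilon^2W^2$.
3. If pieces with $i\ge1$ and $\tau_i\le\Gamma_0/\varepsilon$ cover at least $W/3$ iterations, then each has $\min\{\tau_i,\Gamma_0\}\ge\varepsilon\tau_i$. So $\mathbb E[S_I\mid\theta]\gtrsim\varepsilon W$, and Jensen's inequality applies. $\square$

### C.3 The resonant pipeline

The maps of Instance I have bounded, Lipschitz Jacobians and bounded initial values. The gradient variance is $\sigma^2\cos^2s_2$, and (3) satisfies $\|\mathcal C(\xi)-\xi\|=\omega\|\xi\|$. So Assumptions 1–5 hold.

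For a link with residual $\xi^t=z^t-\tilde z^{t-1}$, define the *amplitude* $A^t=\omega\|\xi^t\|/\sqrt3$. Let $b^t$ be the amplitude of the backward link into worker 1. Every backward input has the form $(\ast,0,0,0,0,1)$, so $\tilde v_1^t=(\ast,-b^t,0,-b^t,0,1)$. Therefore
$$g^t=\nabla_sf(x^t,s^t)-b^t(\mathbf e_1+\mathbf e_4).$$
Since $|1-\cos r|\le2|h'(r)|$, the instance is separated. Moreover $g_4^t,g_5^t\le0$. Put $Q^t=-g_4^t-g_5^t\ge b^t$. Then the increment of $s_4+s_5$ at time $t$ is $V^t=\gamma(\mu*Q)^{t-1}\ge0$.

The next lemma shows that both terms of Lemma 2 are attained.

**Lemma 8.** Let $\omega_F,\omega_B\ge1/2$. On every sample path:

(i) if $r=1$ or $x^r\ne x^{r-1}$, then $b^{r+j}\gtrsim\bar k(j)$ for all $j\ge0$;

(ii) $b\gtrsim k_B*\min\{1,k_F*V\}$.

*Proof.* Consider a link with $z^1\ne0$ and $z^t[1]=(-1)^{t-1}Z^t$, where $Z^t\ge0$. Induction on $t$ shows that $A^t>0$ and
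$$\xi^t[1]=(-1)^{t-1}(Z^t+Z^{t-1}+A^{t-1}),\qquad \tilde z^t[1]=(-1)^{t-1}(Z^t+A^t).$$
The base case uses $\operatorname{sgn}(0)=1$, and the inductive step uses $A^{t-1}>0$.

The first link has this form with $Z=0$. Each following link then has it with $Z$ equal to the preceding $Z+A$. The one exception is the first backward link, where $h'$ replaces this value by $\min\{1,Z+A\}$.

For $l\in\{2,i\}$ we have $\xi^t[l]=z^t[l]-z^{t-1}[l]+A^{t-1}$. The two input increments sum to $V^t$ on the first link and to zero on all others. Also $\sqrt3\|\xi\|\ge|\xi[1]|+\xi[2]+\xi[i]$. Writing $A_1$ for the first amplitude and using $\omega\ge1/2$, we obtain
$$A_1^t\ge\omega_FA_1^{t-1}+V^t/6,\qquad A^t\ge\omega A^{t-1}+Z^t/6\quad\text{on the other links}.$$
Chaining the second inequality gives
$$b\gtrsim k_B*\min\{1,\ \kappa_F^{*(E-2)}*A_1\}.$$
The first gives $A_1\ge\kappa_F*V/6$, which proves (ii).

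In case (i), the fifth coordinate of the first residual at time $r$ has magnitude at least $1$. Thus $A_1^r\ge1/6$ and $A_1^{r+j}\ge\omega_F^j/6$, which proves (i). $\square$

When $\eta$ is large, the error sustains itself whatever the schedule.

**Lemma 9.** Let $\omega_F,\omega_B\ge1/2$. There is $c_1\in(0,1]$, depending only on $E$, such that $\eta\ge4/(c_1\Lambda)$ implies $b^t\ge c_1$ for all $t\ge6/\eta$.

*Proof.* Let $\lambda=\max\{\lambda_F,\lambda_B\}$. We can choose $c_1$ so that two statements hold.

- For $t\le8E\lambda$, $b^t\ge c_1$. This follows from Lemma 8(i) with $r=1$, because $\bar k(j)\ge\max\{\omega_F,\omega_B\}^j$.
- If $V^r\ge1/\Lambda$ for all $r\in[t-2E\lambda,t]$, then $b^t\ge c_1$. Indeed, $k_F$ and $k_B$ each have a constant fraction of their sum on $[0,E\lambda]$. So Lemma 8(ii) gives $b^t\gtrsim\lambda_B^{E-1}\min\{1,\lambda_F^{E-1}/\Lambda\}=1$.

Let $t_1$ be the first time with $s_5^t>1$. Before that time, $g_5^t=-1$. Put $M=\lceil1/\eta\rceil$. If $t_1>3M$, then (5) gives $s_5^{3M}\ge2M\gamma(1-\exp(-1))>1$, a contradiction. Hence $t_1\le3M\le6/\eta$.

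We prove by induction that $Q^t\ge c_1$ for all $t$, and that $b^t\ge c_1$ for $t\ge t_1$. For $t<t_1$ we have $Q^t\ge1$. For $t\le8E\lambda$ the first statement applies.

For the remaining $t$, let $\nu=\gamma\min\{1,mt\}$. By (5), $1<s_5^{t_1}\le t\nu$. If $mt\ge1$, then $\nu=\gamma\ge\eta$. Otherwise $\nu^2=\gamma m\,t\nu\ge\eta^2$. So $\nu\ge\eta$ in both cases. Each $r\in[t-2E\lambda,t]$ has $r-1\ge t/2$, so the induction hypothesis gives
$$V^r\ge c_1\gamma\big(1-(1-m)^{t/2}\big)\ge c_1\nu/4\ge1/\Lambda.$$
The second statement now yields $Q^t\ge b^t\ge c_1$. $\square$

### C.4 Completing the proofs

*Proof of Theorem 2(a).* A refresh changes the sample with probability $1/2$. By Lemmas 8(i) and 1, Lemma 7 applies with $\Gamma_0=\Gamma$. Hence $R_T\gtrsim(\sigma^2\Gamma/T)^{2/5}$.

It remains to prove $R_T\gtrsim\min\{1,\Lambda/T\}$. If $\eta<\max\{4/(c_1\Lambda),30/T\}$, this follows from (8). Otherwise take $W=\lfloor T/5\rfloor\ge3/\eta$. Every $t\in I_3$ exceeds $2W\ge6/\eta$, so Lemma 9 and (9) give $S_I\gtrsim W$. Then (10) gives $R_T\gtrsim1$. $\square$

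*Proof of Theorem 2(b).* The maps of Instance II have bounded, Lipschitz Jacobians, and $L=\sum_ih(s_i)+\sigma x\sin s_2$. Top-1 on $\mathbb R^3$ has $\omega^2=2/3$. So Assumptions 1–5 hold.

The forward cache stays in $\{-1,0,1\}^3$. Its first coordinate always equals $x^t$, because that coordinate of the residual has maximal magnitude whenever it is nonzero. With $b^t=1-\chi(\tilde y_1^t)\in\{0,1\}$, we have $g_1^t=h'(s_1^t)-b^t\cos s_1^t$ and $g_2^t=h'(s_2^t)+\sigma x^t\cos s_2^t$. Thus the instance is separated.

Every cache state differs from one of $\pm(1,1,1)$ in at least two coordinates. A refresh draws that sample with probability $1/2$. The updated cache is then neither of $\pm(1,1,1)$, so $b^t=1$. Apply Lemma 7 with $\Gamma_0=1$. $\square$

*Proof of the lower bound in Theorem 3.* With identity compressors, Instance I is separated with $b=0$. Let $W=\lfloor\sigma\sqrt{T/p}\rfloor$, so that $4/p\le W\le T/5$. If $\eta<1/W$, apply (8). Otherwise (9) gives
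$$\mathbb E S_I^2\gtrsim\sigma^2\sum_{r,t\in I_3}(1-p)^{|t-r|}\gtrsim\sigma^2W/p.$$
By (10), $R_T\gtrsim\sigma^2/(pW)\ge\sigma/\sqrt{pT}$. $\square$

## D Proof of Theorem 4

### D.1 Clapping-FC

We first check the assumptions. The functions $f_j$ average to $\sin s_0$, so
$$\ell(s)=\sin s_0-\frac1N\sum_{j=1}^N\tanh s_j.$$
This function is bounded and has an $O(1)$-Lipschitz gradient. We have $|f_j|\le2$. The gradients of $\pi_j$ and $\bar\pi$ have norm $O(1/\delta)$, so $\|\nabla f_j\|=O(1)$. The terms in the sum defining $a_1$ have disjoint supports in $x$, so $\|\nabla a_1\|=O(1)$. The gradient of $a_2$ is bounded and Lipschitz, uniformly in $N$. The compressor has $\omega^2=1/2$, and the samples and activations are bounded. Assumptions 1–4 follow.

The two scalar coordinates are transmitted exactly in both directions, and the vector blocks do not depend on $s$. So when $x^t=\mathbf e_j$,
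$$g^t=-\nabla\tanh s_j^t+\chi^t\nabla f_j(s^t),\qquad \chi^t=1-\pi(\|\tilde y'-\tilde y''\|^2),$$
where $\tilde y',\tilde y''$ are the cached blocks at time $t$. Suppose $j$ occurs for the first time. Then one block becomes $\mathbf e_j$, while the other holds zero or an earlier sample. Hence $\chi^t=0$.

**Case $\gamma m\ge\delta$.** We show by induction that $g_0^t=0$ for all $t\le T$, so that $s_0$ stays at zero. While $s_0=0$, the function $f_j$ has zero partial derivatives in $s_1,\dots,s_N$. Each of these coordinates is therefore nondecreasing. Coordinate $s_j$ stays at zero until sample $j$ is first used, and it equals $\gamma m\ge\delta$ immediately afterwards.

Thus at time $t$, $\pi_j$ indicates whether $j$ has been used before, and $\bar\pi\le1/2$. Consequently
$$g_0^t=\chi^t\,\frac{1-\pi_j}{1-\bar\pi}.$$
For a new sample $\chi^t=0$, and for a used sample $\pi_j=1$. So $g_0^t=0$, and $\partial\ell/\partial s_0=1$ at every iterate.

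**Case $\gamma m<\delta$.** We always have $|g_0^t|\le5$. By (5), $|s_0^t|\le5\gamma mT^2/2\le5/8$. Hence $\|\nabla\ell(w^t)\|^2\ge\cos^2(5/8)\ge1/2$. $\square$

### D.2 Clapping-FU

Let $x$ be uniform on $\{-1,1\}$ and $\varepsilon=(1-p)/4$. Take a scalar parameter with $s^1=1$, and set
$$a_1(x,s)=\varepsilon h(s)+\phi(x)q(s),\qquad a_2(y)=y.$$
For any smooth $q$ with $|q|,|q'|\le2$, Assumptions 1–4 hold, $\ell=\varepsilon h$, and $g^t=\varepsilon h'(s^t)+x^tq'(s^t)$.

Put $x^0=1$. We prescribe $q'$ at the iterate reached after each history $(x^1,\dots,x^{t-1})$ with $t\le T$, treating the histories in order of length. At such a point, set $q'(s^t)=-\beta x^{t-1}$ for some $\beta\in[1,1+\varepsilon]$. The two possible next iterates are then $\bar s\pm\gamma m\beta$, where $\bar s$ is already determined. All but finitely many $\beta$ make them distinct from every point placed so far, and we choose such a value. The prescriptions are therefore consistent. A sum of narrow, disjointly supported bumps realizes them with $|q|,|q'|\le2$.

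On every sample path we now have $g^t\le2\varepsilon-x^tx^{t-1}$ for $t\le T$. The products $x^tx^{t-1}$ are independent. For $t\ge3$ they are identically distributed with mean $1-p=4\varepsilon$, and the first two both equal $1$ with probability at least $1/4$. The walk $\sum_{r\le t}(x^rx^{r-1}-2\varepsilon)$ has positive drift, so it stays nonnegative forever with a probability $c_p'>0$ depending only on $p$.

On that event, the partial sums $\Sigma^t=\sum_{r\le t}g^r$ are nonpositive for $t\le T$. Hence $s^{t+1}=1-\gamma(\mu*\Sigma)^t\ge1$, and $\ell'(s^t)=\varepsilon$ for all $t\le T$. Therefore $R_T\ge c_p'\varepsilon^2$. $\square$
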